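# Relative-Error Integration and Measure-Zero Conditioning for Tame Neural Probabilistic Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepSeaProbLog samples continuous variables from their prior and learns by relaxing comparisons into sigmoids. Its guarantees concern absolute error, so they say little about rare evidence or about equalities of probability zero. We study both cases for *tame* programs: finite ground programs with finite-valued discrete variables, whose networks, comparisons and unnormalised densities are definable from arithmetic, the exponential and, optionally, restricted analytic functions.

Our main theorem states that the parametric integral of a non-negative tame function lies within any prescribed factor $1+\varepsilon$ of a tame function, for all parameter values at once. For tame programs and tame annealing schedules we deduce that 1) the posterior has a tame sampler whose density is accurate to the same factor, however rare the evidence, 2) relaxed conditional probabilities converge even for evidence of probability zero, 3) their gradients converge to the gradient of the limit outside a lower-dimensional set of parameters, and 4) bounded Lipschitz losses generalise at rate $N^{-1/2}$, uniformly over weights and coolness. We prove no bounds on running time.

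## 1 Introduction

DeepSeaProbLog (De Smet et al., 2023) lets a logic program compare continuous random variables whose distributions are predicted by neural networks. Inference averages a compiled formula over prior samples. Learning replaces each comparison by a sigmoid with a *coolness* parameter $\beta$, and is justified by the limit $\beta\to\infty$.

De Smet et al. observe that their sampler takes no account of the comparisons, and they leave joint inference and learning under general comparisons open. The difficulty is greatest when the evidence $e$ is rare. Prior sampling then needs about $1/P(e)$ draws, and absolute error bounds control neither $P(q\mid e)$ nor $\log P(e)$.

Their variational auto-encoder is the extreme case. It is trained on an equality `P =:= L` between two independent Gaussians. This event has probability zero, so the relaxed loss diverges and conditional queries take the form $0/0$.

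On a compact domain with analytic data, resolution of singularities describes such limits. Neural programs combine unbounded variables, unbounded weights and nested exponentials, which that theory does not cover. Their ingredients are tame in the sense of o-minimal geometry, but their integrals need not be. We show that tameness survives integration if an arbitrarily small *relative* error is allowed. Relative error is preserved by division, and hence by conditioning.

Our contributions are (1) this closure theorem, with a reparametrisation that accounts for the comparisons (Section 4.1), (2) an infinite coolness semantics for tame programs that covers measure-zero evidence (Section 3.2), and (3) generic convergence of the relaxed gradients and a uniform generalisation bound (Sections 4.2 and 4.3). The comparisons need not be smooth or transversal, and the domain need not be compact.

## 2 Tame geometry concepts

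A set or function is *definable* in a structure if a first-order formula with real constants describes it. We use three structures.

- $\mathbb R_{\exp}$ is the ordered real field with the exponential.
- $\mathbb R_{\rm an}$ is the ordered real field with all *restricted analytic functions*. Such a function agrees on $[-1,1]^l$ with a function analytic near that cube, and is zero elsewhere. Sets definable in $\mathbb R_{\rm an}$ are called *subanalytic* below.
- $\mathbb R_{\rm an,exp}$ has both kinds of function.

Fix either $\mathbb R_{\exp}$ or $\mathbb R_{\rm an,exp}$, and call its definable objects **tame**. Every result holds for both choices. Compositions, case distinctions, derivatives, suprema and limits of tame functions are tame.

Both structures are o-minimal (Wilkie, 1996; van den Dries et al., 1994). We use the standard consequences, found in van den Dries (1998).

**(T1)** Tame sets and functions admit $C^r$ cell decompositions. In particular, a tame $f(\theta,x)$ with $x\in\mathbb R$ is $C^r$ and monotone in $x$ between finitely many cut points. These points are tame in $\theta$, and their number is bounded. A tame set with empty interior is nowhere dense and Lebesgue null.

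**(T2)** From a tame family of non-empty sets one can choose elements by a tame function.

**(T3)** A tame family of sets has finite VC dimension.

We also use two deeper results.

**(T4)** For every function definable in $\mathbb R_{\rm an,exp}$ there are finitely many terms, one of which gives its value at each point. Terms are built from variables, constants, ring operations, restricted analytic functions, $\exp$ and $\log$, with $\log x=0$ for $x\le0$ (van den Dries et al., 1994).

**(T5)** Let $K$ be an elementary extension of $\mathbb R_{\rm an}$ that is the definable closure of $p$ elements over $\mathbb R$. Give $K$ the valuation whose ring is the convex hull of $\mathbb R$. Then its value group has dimension at most $p$ over $\mathbb Q$ (Wilkie, 1996; van den Dries, 1997).

## 3 Tame DeepSeaProbLog

### 3.1 Syntax

Write $\lambda=(\Lambda,d)$ for the network weights and the input data. We assume that $\lambda$ ranges over a tame set.

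**Definition 3.1 (Tame program).** A finite ground program is *tame* if the following hold.

1. Its continuous variables $x\in\mathbb R^n$ have density $w(\lambda,x)/Z(\lambda)$, where $w\ge0$ is tame and $0<Z<\infty$.
2. Its discrete variables jointly take finitely many values $\delta$, with tame probabilities $p_\delta(\lambda,x)$.
3. Its probabilistic comparison formulae (PCFs) over continuous variables are $g_i(\lambda,\delta,x)\bowtie0$, for $i=1,\dots,m$, with each $g_i$ tame for each $\delta$.

The normaliser $Z$ need not be tame, and weights may occur inside comparisons.

**Example 3.1 (Tame program).** Finite networks built from affine maps, ReLU, sigmoid, tanh, softmax, attention and pooling are tame. So are the unnormalised normal, generalised normal, beta, gamma and Student densities, jointly in all their parameters.

### 3.2 Semantics

Let $\sigma$ be the sigmoid. Following De Smet et al., we relax $g_i>0$ and $g_i\ge0$ to $s_i=\sigma(\beta_ig_i)$, and $g_i=0$ to $s_i=\sigma(\beta_ig_i)\sigma(-\beta_i'g_i)$. Complementary comparisons receive $1-s_i$. The vector $\beta$ collects all coolness parameters.

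A *formula* $e$ is a set of pairs $(\delta,y)$, where $y\in\{0,1\}^m$ assigns truth values to the PCFs. Every ground atom determines such a set. Its relaxed compiled polynomial and relaxed probability are

$$
\mathrm{SP}_e=\sum_{(\delta,y)\in e}p_\delta\prod_{i=1}^m s_i^{y_i}(1-s_i)^{1-y_i},
\qquad
P_\beta(e)=\frac1Z\int \mathrm{SP}_e\,w\,dx .
$$

Replacing the $s_i$ by indicators gives the exact probability $P(e)$.

We call $e$ *admissible* at $\lambda$ if $P_\beta(e)>0$, and then put $P_\beta(q\mid e)=P_\beta(q\wedge e)/P_\beta(e)$. Since $0<s_i<1$, admissibility does not depend on $\beta$. It does not require $P(e)>0$.

**Definition 3.2 (Tame schedule).** A *tame schedule* is a tame map $t\mapsto\beta(t)$ on $[1,\infty)$ whose coordinates are positive and tend to infinity. We write $P_t$ for $P_{\beta(t)}$.

**Theorem 3.1 (Infinite coolness semantics).** *Fix a tame program, a tame schedule and formulae $q,e$. At every $\lambda$ where $e$ is admissible, the following hold.*

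1. *The limit $P_\infty(q\mid e)=\lim_{t\to\infty}P_t(q\mid e)$ exists. The total variation of $t\mapsto P_t(q\mid e)$ is bounded independently of $\lambda$.*
2. *The relaxed posterior of $x$ converges weakly on $[-\infty,\infty]^n$, and $P_t(e)$ is asymptotically equivalent to a tame function of $t$.*
3. *$P_\infty(\cdot\mid e)$ is a probability on formulae. If $q\wedge e$ is admissible, then $P_\infty(q\wedge q'\mid e)=P_\infty(q\mid e)\,P_\infty(q'\mid q\wedge e)$ for every $q'$.*

*Proof.* See Appendix B. ∎

The limit extends the familiar notions of conditioning.

**Proposition 3.2 (Consistency).** *In the setting of Theorem 3.1, suppose that each event $g_i=0$ has probability zero.*

1. *If $P(e)>0$, then $P_\infty(q\mid e)=P(q\mid e)$.*
2. *Let $g(x)$ be tame and have a density. Let $e_v$ be an additional PCF $g(x)=v$, not occurring in $q$, with its two coolness parameters equal. Then $P_\infty(q\mid e_v)=P(q\mid g(x)=v)$ for almost every $v$ under the law of $g(x)$.*

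*Proof.* See Appendix B. ∎

## 4 Inference and learning

### 4.1 Inference via tame integration

All our results rest on the next theorem, which does not mention programs.

**Theorem 4.1 (Closure under integration up to relative error).** *Let $f:\mathbb R^k\times\mathbb R^n\to[0,\infty)$ be tame, let $I(\theta)=\int f(\theta,x)\,dx$, and let $\varepsilon>0$. There is a tame $h:\mathbb R^k\to[0,\infty]$ with*

$$I(\theta)\le h(\theta)\le(1+\varepsilon)I(\theta)\qquad\text{for all }\theta .$$

*There are also tame maps $T(\theta,u)\in\mathbb R^n$ and $b(\theta,u)\in[(1+\varepsilon)^{-1},1]$ such that*

$$
\int\psi(x)f(\theta,x)\,dx=h(\theta)\int_{(0,1)^n}\psi(T(\theta,u))\,b(\theta,u)\,du \tag{1}
$$

*whenever $0<I(\theta)<\infty$ and $\psi$ is bounded and measurable. For such $\theta$ and uniform $u$, the point $T(\theta,u)$ has a density within a factor $1+\varepsilon$ of $f/I$ almost everywhere.*

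*Proof.* The one-dimensional case constructs an approximate antiderivative from boundedly many iterated logarithmic derivatives of $f$. Positivity then allows us to integrate one variable at a time. See Appendix A. ∎

The error cannot be removed, because the Gaussian distribution function is not definable in $\mathbb R_{\rm an,exp}$ (van den Dries et al., 1997). One consequence is nevertheless exact: **the set of parameters at which a tame function is integrable is tame**. Indeed, the theorem applied to $|f|$ identifies that set as $\{h<\infty\}$.

**Corollary 4.2 (Inference with rare evidence).** *For a tame program, a formula $e$ and $\varepsilon>0$, one tame function of $(\lambda,\beta)$ approximates $P_\beta(e)$ within a factor $1+\varepsilon$ everywhere. One tame reparametrisation of uniform noise approximates the posterior density within the same factor wherever $P_\beta(e)>0$. Both statements also hold for the exact probability $P(e)$.*

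*Proof.* Apply Theorem 4.1 to $\mathrm{SP}_e\,w$ and to $w$, and divide the two functions $h$. Indicators of tame sets are tame, which gives the exact case. ∎

By (1), the single-sample estimate $h\,b$ is unbiased for the unnormalised weighted model integral. It is also always within a factor $1+\varepsilon$ of that integral.

**Proposition 4.3 (Conditional computability).** *Suppose that the program, the schedule and $\lambda$ are given by formulae of $\mathbb R_{\exp}$ with rational constants, and that $e$ is admissible. Given a decision procedure for the theory of $\mathbb R_{\exp}$, one can compute formulae for $h,T,b$ from a rational $\varepsilon$, and compute $P_\infty(q\mid e)$ to any precision.*

*Proof.* See Appendix A.4. ∎

Such a procedure exists if Schanuel's conjecture holds (Macintyre and Wilkie, 1996). No other result here depends on that conjecture.

### 4.2 Learning via differentiation

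When $P(e)=0$, convergence of $\nabla P_t(e)$ does not determine what training does, because the gradient is divided by $P_t(e)$. We therefore study the normalised quantities directly. Fix the data, and let $\Lambda$ range over a tame open set $U\subseteq\mathbb R^k$.

**Theorem 4.4 (Gradients in the infinite coolness limit).** *Fix a tame program and schedule, a formula $q$, and evidence $e$ that is admissible throughout $U$. There is a tame open set $U^\circ\subseteq U$, with $\dim(U\setminus U^\circ)<k$, such that the following hold.*

1. *Each point of $U^\circ$ has a neighbourhood on which $P_t(q\mid e)$ and $\log P_t(e)$ are $C^1$ in $\Lambda$ for all large $t$.*
2. *$P_\infty(q\mid e)$ is $C^1$ on $U^\circ$, and $\nabla P_t(q\mid e)\to\nabla P_\infty(q\mid e)$ at every point of $U^\circ$.*
3. *Each partial derivative of $\log P_t(e)$ converges in $[-\infty,\infty]$ on $U^\circ$. On each connected component, either one of these limits is infinite throughout, or they form the gradient of the finite $C^1$ function*
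$$\ell(\Lambda)=\lim_{t\to\infty}\log\frac{P_t(e;\Lambda)}{P_t(e;\Lambda_0)},$$
*where $\Lambda_0$ is any point of that component.*

*Proof.* See Appendix C. ∎

Where the limits in part 3 are finite, the divergence of the loss is an additive term that does not depend on the weights. The limiting gradients are then those of the finite objective $\ell$.

### 4.3 Learning from finite data

A quotient of two well-behaved function classes may be hard to learn when its denominator approaches zero. Equation (1) cancels the small factor $h$ from numerator and denominator. In the next statement, set $P_\beta(q\mid e)=0$ where $e$ is not admissible.

**Theorem 4.5 (Uniform generalisation).** *For a tame program and formulae $q,e$, there is a constant $C$ with the following property. Let $L:[0,1]\times\{0,1\}\to[0,1]$ be 1-Lipschitz in its first argument. Let $(d_j,y_j)_{j\le N}$ be independent draws from any distribution, and let $0<\eta<1$. With probability at least $1-\eta$,*

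$$
\sup_{\Lambda,\beta}\left|\frac1N\sum_{j=1}^NL\big(P_\beta(q\mid e;\Lambda,d_j),y_j\big)-\mathbb E\,L\big(P_\beta(q\mid e;\Lambda,d),y\big)\right|
\le C\sqrt{\frac{1+\log(1/\eta)}N}.
$$

*The same bound holds for $P_\infty$ along every tame schedule.*

*Proof.* See Appendix D. ∎

The bound needs no restriction on weight norms or coolness, and no lower bound on the probability of the evidence.

### 4.4 Limitations

We do not bound the constants or the size of the formulae for $h$ and $T$, and these formulae may contain quantifiers. Efficient inference under general comparisons is therefore not settled here. Theorem 4.4 concerns exact gradients of the relaxed objective. It does not cover straight-through surrogates or the convergence of an optimiser.

The semantics can depend on the schedule and on how a comparison is written, as the Borel–Kolmogorov paradox leads one to expect. Finally, comparisons that use the unrestricted sine or error function are outside our class. So are discrete variables with infinite support, for which Section 6 gives a counterexample.

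## 5 Related work

From the perspective of tame geometry, the closest results describe parametric integrals of subanalytic functions exactly, using logarithms (Comte et al., 2000; Cluckers and Miller, 2011). They do not cover integrands with unrestricted exponentials. Kaiser (2005) proves definability of the convergence locus for integrals in one variable. Karpinski and Macintyre (1997) approximate volumes definably with *additive* error. We know of no earlier relative-error theorem for $\mathbb R_{\exp}$ or $\mathbb R_{\rm an,exp}$.

Our one-dimensional argument adapts asymptotic integration in Hardy fields of finite rank (Rosenlicht, 1983). The candidate antiderivatives are classical. What we add is a bound that holds on whole intervals and uniformly in parameters, which makes iteration possible. The map $T$ is the triangular transform of Rosenblatt (1952), applied to a slightly perturbed density.

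From the perspective of probabilistic programming, measure-zero observations have been treated through lexicographic or infinitesimal weights (Wu et al., 2018; Jacobs, 2021; Zuidberg Dos Martires et al., 2024). Saad (2026) shows that neighbourhood limits need not assemble into a conditional distribution in general. Theorem 3.1 gives existence and the chain rule for the formulae of a tame program, and makes no such claim for arbitrary measurable events. Zero-temperature limits are classical under non-degeneracy (Hwang, 1980) and for analytic data on compact sets (Atiyah, 1970; Watanabe, 2009).

Finally, Lee et al. (2018) express gradients of discontinuous models through boundary integrals, a device that we also use. Khajwal et al. (2023) and Wagner et al. (2024) prove convergence results for sigmoid smoothing under conditions on the program. These results concern expectations with no vanishing normaliser.

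## 6 Worked examples

Throughout this section all coolness parameters equal $\beta$, so an equality is relaxed to $\sigma'(\beta g)$.

**The auto-encoder equality.** Let `P` be standard normal and let `L` be independent with law $\mathcal N(\mu,s^2)$. For the evidence `P =:= L`, the quantity $\beta P_\beta(e)$ tends to the density of their difference at zero. Up to a constant,

$$\ell(\mu,s)=-\frac{\mu^2}{2(1+s^2)}-\frac12\log(1+s^2).$$

This regulariser favours $s\to0$, whereas the Kullback–Leibler term that it replaces favours $s=1$.

**Beyond the compact theory.** Let $x,y$ be independent standard normals, with evidence $xe^{-y^2}=0$. Averaging over $x$ gives a quantity of order $\min(1,e^{y^2}/\beta)$. Hence $P_\beta(e)$ has order $\beta^{-1/2}(\log\beta)^{-1/2}$, although the zero set is a straight line. The posterior of $y$ escapes to infinity, which explains the compactification in Theorem 3.1.

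**The exceptional parameters are necessary.** For standard normal $x$, take evidence $x=0$ and query $x<\Lambda$. The limit equals $0$ for $\Lambda<0$ and $1$ for $\Lambda>0$.

**One Poisson variable can destroy the limit.** Let $j\sim\mathrm{Poisson}(1)$ and $x\sim\mathrm{Uniform}[0,1]$ be independent, and put $g=xe^{-j^2}$. Take evidence $g=0$ and query $g>0$. Set $\beta=c\,e^{K^2}$, with $c>0$ fixed and the integer $K\to\infty$.

The term $j=K$ contributes order $1/K!$ to $P_\beta(e)$, and the terms $j>K$ contribute $O(1/(K+1)!)$. A term $j<K$ contributes $O(e^{j^2-K^2}/j!)$, which is $O((Ke^{-K})^{K-j}/K!)$. Thus $j=K$ dominates, and

$$P_\beta(q\mid e)\to\frac{\int_0^c\sigma\sigma'}{\int_0^c\sigma'}=\frac{\sigma(c)}2+\frac14 .$$

This value depends on $c$, so there is no limit as $\beta\to\infty$.

## 7 Conclusion

Integrals of non-negative tame functions are tame up to any relative error. For tame DeepSeaProbLog programs, this separates the small probability of the evidence from an integral with bounded weights. Conditioning, generic gradient convergence and generalisation can then be analysed without a lower bound on that probability. Finding classes of programs for which the reparametrisation is small and efficiently computable remains open.

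## A Proof of Theorem 4.1 and Proposition 4.3

We first take $x\in\mathbb R$ and write a prime for $\partial/\partial x$. On an interval where $f$ is positive and sufficiently smooth, put $D=f^{-1}\partial/\partial x$. Our aim is a tame $\varphi$ with $D\varphi$ close to $1$. Define

$$y_0=x,\qquad a_j=Dy_j,\qquad y_{j+1}=\log|a_j|,$$

for as long as $a_j\ne0$. Then $a_0=1/f$ and

$$Da_j=a_ja_{j+1}. \tag{2}$$

Each $y_j$ and $a_j$ is tame in $(\theta,x)$ on its domain.

### A.1 A bounded multiplicative relation

**Lemma A.1.** *For tame $f\ge0$ there are $p\ge1$, $C>1$ and a non-empty finite set $\mathcal E\subset\mathbb Z^{p+1}\setminus\{0\}$ with the following property. For every $\theta$, at all but finitely many $x$ where $a_0,\dots,a_p$ are defined and non-zero, some $\alpha\in\mathcal E$ satisfies*

$$C^{-1}\le\prod_{j=0}^p|a_j|^{\alpha_j}\le C. \tag{3}$$

*Proof.* The function $f$ is definable in $\mathbb R_{\rm an,exp}$, so (T4) applies. Let $p$ bound the number of subterms, including variables, of each of the resulting terms.

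Fix $\theta$. By o-minimality, finitely many points cut the line into intervals on each of which the following data are constant:

- a term that equals $f$;
- for each logarithm in that term, whether its argument is positive;
- for each restricted analytic function in it, whether its argument lies in the cube.

Call these data the *mode*. There are finitely many modes in total.

On such an interval, let $z(x)\in\mathbb R^p$ list the values of the subterms, padded with zeros. Consider polynomial expressions in the coordinates $z_i$, the reciprocals of the positive logarithm arguments, and all partial derivatives of the active restricted analytic functions at their arguments. Each expression defines a subanalytic function of $z$.

By induction on subterms, every $z_i'$ is given by such an expression, depending only on the mode. For instance, $z_i=\exp z_l$ gives $z_i'=z_iz_l'$, and an active $z_i=\log z_l$ gives $z_i'=z_l'/z_l$. Inactive symbols have derivative zero. By the chain rule, the derivative of any expression along $z(x)$ is again an expression.

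It follows that every derivative of $f$, and hence every $a_j$, is a subanalytic function of the same $p$ quantities $z$. These functions depend only on the mode. Therefore $(a_0,\dots,a_p)$ lies in a fixed subanalytic set $Y\subseteq(\mathbb R\setminus\{0\})^{p+1}$ of dimension at most $p$.

Suppose that no finite $\mathcal E$ and constant $C$ give (3) throughout $Y$. By logical compactness, some elementary extension of $\mathbb R_{\rm an}$ has a point $a$ of $Y$ that violates (3) for every non-zero integer vector $\alpha$ and every real $C$. The valuations of $a_0,\dots,a_p$ are then linearly independent over $\mathbb Q$. But $\dim Y\le p$, so the definable closure of $a$ is generated over $\mathbb R$ by at most $p$ elements. This contradicts (T5). ∎

### A.2 Approximate antiderivatives

**Lemma A.2.** *For tame $f\ge0$ and $\varepsilon>0$ there are a tame $\varphi(\theta,x)$ and an integer $M$ such that, for every $\theta$, outside at most $M$ points the function $\varphi(\theta,\cdot)$ is $C^1$ and*

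$$f\le\varphi'\le(1+\varepsilon)f .$$

*Proof.* Take $p,C,\mathcal E$ from Lemma A.1. Put

$$c=\frac1{2\max_{\alpha\in\mathcal E}\|\alpha\|_1},\qquad \kappa_j=\frac{a_{j+1}}{a_j}\quad(1\le j\le p).$$

By (T1), cut the line into boundedly many intervals, with endpoints tame in $\theta$, such that on each interval:

- $f$ is identically zero, or positive and $C^{p+2}$;
- each defined $a_j$ with $j\le p+1$ is identically zero or nowhere zero;
- each condition $|\kappa_j|<c$, each condition $|\kappa_j|\le3$ and each instance of (3) has a constant truth value.

Where $f=0$, take $\varphi=0$. On every other interval we first find $\varphi$ with

$$K^{-1}\le|D\varphi|\le K,\qquad K=\max(3,c^{-1},C^4). \tag{4}$$

*Case 0: $a_{j+1}\equiv0$ for some $j\le p$.* Then $a_j$ is a non-zero constant, and $\varphi=y_j/a_j$ has $D\varphi=1$.

In the remaining cases $a_0,\dots,a_{p+1}$ are nowhere zero, so $y_0,\dots,y_{p+1}$ are strictly monotone.

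*Case 1: $c\le|\kappa_j|\le3$ for some $j$.* Take $\varphi=1/a_j$. By (2), $D\varphi=-\kappa_j$.

*Case 2: $|\kappa_j|>3$ for some $j$.* Put $i=j-1$ and $r=a_i/a_{i+1}$. By (2),

$$Dr=r\,(a_{i+1}-a_{i+2})=a_i(1-\kappa_j),\qquad\text{so}\qquad \left|\frac{dr}{dy_i}\right|>2 .$$

Thus $|r|$ is a positive monotone function of $y_i$ whose slope exceeds $2$ in absolute value. At the end of the interval towards which $|r|$ decreases, $y_i$ must have a finite limit $\xi$, and $|y_i-\xi|\le|r|/2$ throughout. Take $\varphi=(y_i-\xi)/a_i$. Then

$$D\varphi=1-\frac{y_i-\xi}{r}\in\left[\tfrac12,\tfrac32\right].$$

*Case 3: $|\kappa_j|<c$ for all $j$.* By Lemma A.1 and the choice of intervals, one $\alpha$ satisfies (3) on the whole interval. Hence $\Psi=\sum_{j=0}^p\alpha_jy_{j+1}$ satisfies $|\Psi|\le\log C$. Let $i$ be the least index with $\alpha_i\ne0$. Then

$$D\Psi=a_{i+1}\Big(\alpha_i+\sum_{l>i}\alpha_l\,\kappa_{i+1}\cdots\kappa_l\Big).$$

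The bracket is continuous and has absolute value at least $1/2$. Since $Dy_{i+1}=a_{i+1}$, the oscillation of $y_{i+1}=\log|a_i|$ is at most twice that of $\Psi$, and so at most $4\log C$. Choose a point $x_0$ of the interval by (T2), and take $\varphi=y_i/a_i(x_0)$. Then $D\varphi=a_i/a_i(x_0)\in[C^{-4},C^4]$.

This proves (4). Using the first applicable case and index makes the construction tame in $\theta$.

Finally, cut each interval again so that $D\varphi$ has constant sign and $|D\varphi|$ stays in one band $[(1+\varepsilon)^l,(1+\varepsilon)^{l+1})$. By (4), only finitely many integers $l$ occur, independently of $\theta$. Multiply $\varphi$ on each piece by $\pm(1+\varepsilon)^{-l}$, and set $\varphi=0$ at the cut points. ∎

### A.3 Induction on the dimension

With $\varphi$ as in Lemma A.2, set $\tilde f=\varphi'$ away from the exceptional points and $\tilde f=f$ at them. Then $f\le\tilde f\le(1+\varepsilon)f$. The function

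$$(\theta,s)\mapsto\int_{-\infty}^s\tilde f(\theta,x)\,dx\in[0,\infty],\qquad s\in(-\infty,\infty],$$

is tame, because it is a sum of boundedly many differences of one-sided limits of $\varphi$.

We prove by induction on $n$ that there are tame $h,\pi,T$ with the following properties. First, $I\le h\le(1+\varepsilon)^nI$. Second, if $0<I(\theta)<\infty$, then $T(\theta,\cdot)$ sends the uniform law to the density $\pi(\theta,\cdot)$, and

$$f\le h\pi\le(1+\varepsilon)^nf\qquad\text{for almost every }x. \tag{5}$$

For $n=0$, take $h=f$ and $\pi=1$.

For $n\ge1$, write $x=(x',x_n)$ and construct $\tilde f$ in the variable $x_n$, with parameters $(\theta,x')$. The marginal $f_1=\int\tilde f\,dx_n$ is tame.

If $\{x':f_1(\theta,x')=\infty\}$ has interior, then $I(\theta)=\infty$, and we put $h(\theta)=\infty$. This is a tame condition on $\theta$. Otherwise that set is null by (T1). Replace the infinite values of $f_1$ by zero, and apply the induction hypothesis to obtain $h,\pi_1,T_1$. Tonelli's theorem gives the bounds on $h$.

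Where $f_1>0$, define

$$\pi=\pi_1\frac{\tilde f}{f_1},\qquad
Q(\theta,x',u_n)=\inf\Big\{s:\int_{-\infty}^s\tilde f\,dx_n\ge u_nf_1\Big\},$$

and set both to zero elsewhere. Put $T=(T_1,Q(\theta,T_1,u_n))$. These maps are tame. Since $\pi_1$ vanishes almost everywhere on $\{f_1=0\}$, conditional quantile sampling shows that $T$ has density $\pi$. Inequality (5) follows from the one for $f_1$.

Now choose the tolerance in Lemma A.2 so small that the accumulated factor is at most the $1+\varepsilon$ of the theorem. Define $b=f/(h\pi)$, evaluated at $T(\theta,u)$, and reset it to $1$ wherever it is undefined or outside $[(1+\varepsilon)^{-1},1]$. When $0<I<\infty$, this changes only a null set of $u$, by (5). Equation (1) is then the importance sampling identity. The density ratio is $(h\pi/f)(I/h)$, which lies in $[(1+\varepsilon)^{-1},1+\varepsilon]$. ∎

### A.4 Proof of Proposition 4.3

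For a given formula $\varphi$, integer $M$ and rational $\varepsilon$, the conclusion of Lemma A.2 is a first-order sentence. Some formula satisfies it. Any real constants in that formula can be replaced by constants definable without parameters, because definable choice introduces no new parameters.

Enumerate pairs $(\varphi,M)$ until the decision procedure accepts one. Section A.3 turns $n$ such searches into formulae for $h,T,b$.

Apply this to $\mathrm{SP}_{q\wedge e}\,w$ and to $\mathrm{SP}_e\,w$. The limit of the quotient of the two functions $h$ is definable without parameters, and lies within a factor $1+\varepsilon$ of $P_\infty(q\mid e)$. It can be located by bisection with the decision procedure. ∎

## B Proof of Theorem 3.1 and Proposition 3.2

Apply Theorem 4.1 with $\varepsilon=1$, $\theta=(\lambda,\beta)$ and $f=\mathrm{SP}_e\,w$. Let $\rho\in[0,1]$ be $\mathrm{SP}_{q\wedge e}/\mathrm{SP}_e$ evaluated at $T(\theta,u)$, with $0/0=0$. Put

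$$J=\int b\,du\in[\tfrac12,1],\qquad A=\int b\rho\,du\in[0,J].$$

Let $h_0,J_0$ be the corresponding quantities for $f=w$. By (1), for admissible $e$,

$$P_\beta(q\mid e)=\frac AJ,\qquad P_\beta(e)=\frac h{h_0}\cdot\frac J{J_0}. \tag{6}$$

**Proof of Theorem 3.1.** Substitute $\beta=\beta(t)$. By (T1), the bounded functions $t\mapsto b$ and $t\mapsto b\rho$ have boundedly many monotone pieces, uniformly in $(\lambda,u)$. Their total variations are therefore uniformly bounded, and so are those of $J$ and $A$. The map $(A,J)\mapsto A/J$ is Lipschitz on the range above. This proves part 1.

For fixed $u$, each coordinate of $T$ is eventually monotone in $t$, so $T$ converges in $[-\infty,\infty]^n$. The weight $b$ converges too. Dominated convergence in (1) gives weak convergence of the posterior. Moreover $J/J_0$ has a positive finite limit, so (6) gives the asymptotic equivalence. This proves part 2.

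The identities in part 3 hold for each $P_t$, and they pass to the limit by part 1. ∎

**Proof of Proposition 3.2.** Under the hypothesis, every relaxed polynomial converges almost surely to its exact version. Dominated convergence gives part 1.

For part 2, let $\gamma$ be the density of $g(x)$. The kernels $\beta\sigma'(\beta\,\cdot)$ form an even, radially decreasing approximate identity. For each bounded measurable $\psi$ and almost every $v$,

$$\beta\,\mathbb E\big[\psi(x)\,\sigma'(\beta(g(x)-v))\big]\to\gamma(v)\,\mathbb E[\psi\mid g=v].$$

Apply this to $1$, to the exact polynomial $\mathrm{SP}_q^{\rm ex}$, and to the countably many functions $E_\tau=\sup_{t\ge\tau}|\mathrm{SP}_q-\mathrm{SP}_q^{\rm ex}|$, for $\tau\in\mathbb N$. For almost every $v$ with $\gamma(v)>0$, we obtain

$$\big|P_\infty(q\mid e_v)-P(q\mid g=v)\big|\le\mathbb E[E_\tau\mid g=v]\qquad\text{for all }\tau .$$

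Since $E_\tau\downarrow0$ almost surely, the right side tends to zero for almost every such $v$. ∎

## C Proof of Theorem 4.4

Say that a statement holds *generically* if there is a tame dense open subset of $U$, each point of which has a neighbourhood where the statement holds for all large $t$. Finitely many generic statements hold generically together. We use three observations.

**(G1)** A tame condition on $(\Lambda,t)$ generically has a constant truth value. In particular, a tame family of nowhere dense sets $E_t\subset U$ is generically avoided. To see this, take a cell decomposition and keep the cells $\{t>\tau(\Lambda)\}$ over the open cells of $U$.

**(G2)** A tame function $v(\Lambda,t)$ is generically $C^1$, and its partial derivatives in $\Lambda$ extend continuously to $t=\infty$ with values in $[-\infty,\infty]$. This follows from $C^1$ cell decomposition and the fact that a bounded, fibrewise continuous tame map is continuous over each piece of a finite tame partition of the base (van den Dries, 1998, Chapter 6).

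After refining the partition, each limit is finite throughout or identically $\pm\infty$ on each component. If $v$ is bounded, the mean value theorem excludes the infinite case. Its derivatives are then generically bounded, uniformly in $t$.

**(G3)** If $c(\Lambda,t,y)$ is tame and generically bounded, uniformly in $t$ and $y\in[0,1]^n$, then $\int c\,dy$ is generically continuous in $\Lambda$. Indeed, for each $t$ the discontinuities of $c$ form a set of dimension less than $k+n$. Its fibre over $\Lambda$ is null outside a nowhere dense set $E_t$. Now apply (G1) and dominated convergence.

**Lemma C.1.** *Let $b(\Lambda,t,u)\in[0,1]$ be tame, and put $J_t=\int_{(0,1)^n}b\,du$ and $J_\infty=\lim_tJ_t$. Generically, $J_t$ and $J_\infty$ are $C^1$, the gradients $\nabla J_t$ are uniformly bounded, and $\nabla J_t\to\nabla J_\infty$ pointwise.*

*Proof.* The limit $J_\infty$ exists by monotonicity and dominated convergence. Write $z=(u,z_{n+1})$, and let $S_t$ be the interior of the closure, in $U\times\mathbb R^{n+1}$, of $\{0<z_{n+1}<b(\Lambda,t,u)\}$. This regularisation changes the set by a null set.

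Let $M_t$ be the part of its boundary that is locally a $C^1$ hypersurface with $S_t$ on one side. Denote the outer unit normal by $(\nu_\Lambda,\nu_z)$. The boundary has locally finite area, and the part outside $M_t$ has codimension at least two. The Gauss–Green formula therefore applies (Federer, 1969, Section 4.5).

*Step 1: the boundary moves at bounded speed.* Put

$$V(\Lambda,t)=\sup\{|\nu_\Lambda|/|\nu_z|:(\Lambda,z)\in M_t\}\in[0,\infty],$$

with $\sup\emptyset=0$. Where $V>0$, use (T2) to choose $z(\Lambda,t)\in[0,1]^{n+1}$ on $M_t$ at which the ratio is at least $\min(V/2,t)$. Elsewhere put $z=0$.

By (G1), generically either $V=0$ throughout or $V>0$ throughout. In the second case, (G2) shows that $z$ is $C^1$ with $\|\partial_\Lambda z\|\le R$, for a local constant $R$ independent of $t$. The graph of $z$ lies in $M_t$, so $\nu_\Lambda=-(\partial_\Lambda z)^{\mathsf T}\nu_z$. Hence $\min(V/2,t)\le R$, and $V\le2R$ for $t>R$.

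*Step 2: a formula for the gradient.* Split the points of $M_t$ with $\nu_z\ne0$ according to the first index $i$ that maximises $|\nu_{z,i}|$. On the $i$th part, the projection that forgets $z_i$ has Jacobian $|\nu_{z,i}|$. Its fibres are discrete and tame, so their size is uniformly bounded. Define the tame function

$$c(\Lambda,t,y)=-\sum_{i=1}^{n+1}\ \sum_{z}\frac{\nu_\Lambda}{|\nu_{z,i}|},$$

where the inner sum runs over the fibre of the $i$th part above $(\Lambda,y)$.

By Step 1, generically $\nu_z\neq0$ on all of $M_t$, and $c$ is bounded uniformly in $t$ and $y$. For a test function $\chi(\Lambda)$ supported in such a neighbourhood, the Gauss–Green and area formulae give

$$\int J_t\,\nabla\chi\,d\Lambda=\int_{M_t}\chi\,\nu_\Lambda\,d\mathcal H^{k+n}=-\int\chi\,G_t\,d\Lambda,
\qquad G_t=\int_{[0,1]^n}c\,dy .$$

By (G3), both $J_t$ and $G_t$ are generically continuous. Thus $J_t$ is $C^1$ with gradient $G_t$.

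*Step 3: the limit.* By monotonicity, $c$ has a tame pointwise limit $c_\infty$. Dominated convergence gives $G_t\to G_\infty=\int c_\infty\,dy$, pointwise and boundedly. By (G3), $G_\infty$ is generically continuous. Passing to the limit in the integrals of $G_t$ along segments shows that $\nabla J_\infty=G_\infty$. ∎

**Proof of the theorem.** Apply Lemma C.1 to $A$, $J$ and $J_0$ in (6), and apply (G2) to $\log(h/h_0)$. Let $U^\circ$ be the intersection of the resulting dense open sets. Since $J,J_0\ge1/2$, part 1 follows, and the quotient rule gives part 2.

For part 3, write

$$\nabla\log P_t(e)=\nabla\log(h/h_0)+\nabla\log J-\nabla\log J_0 .$$

The last two terms converge, locally boundedly, to finite continuous limits. By (G2), on each component every coordinate of the first term either tends to the same infinity throughout or converges locally uniformly to a finite continuous limit. If all limits are finite, integrate along a path from $\Lambda_0$ and use dominated convergence. This shows that $\ell$ exists and has the stated gradient. ∎

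## D Proof of Theorem 4.5

Use (6), setting $b=1$ and $\rho=0$ where $e$ is not admissible. The functions $d\mapsto b$ and $d\mapsto b\rho$, indexed by $(\Lambda,\beta,u)$, form two tame families with values in $[0,1]$. By (T3), their subgraphs have finite VC dimension. Dudley's entropy bound then shows that both have Rademacher complexity $O(N^{-1/2})$ on every sample.

Averaging over $u$ does not increase Rademacher complexity, because a supremum of averages is at most the supremum over $u$ as well. The same bound therefore holds for the classes $d\mapsto J$ and $d\mapsto A$.

For each label $y$, the map $(A,J)\mapsto L(A/J,y)$ is Lipschitz on $\{0\le A\le J,\ \tfrac12\le J\le1\}$, with an absolute constant. By the vector contraction inequality (Maurer, 2016), the Rademacher complexity of the loss class is at most a constant times the sum of those of the two coordinate classes. Symmetrisation and the bounded differences inequality give the stated estimate.

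Finally, $P_\infty$ is a pointwise limit of members of the class, by Theorem 3.1. Dominated convergence extends the bound to it. ∎
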